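# Load Measurement in Variable-Timescale Max-Pressure Control: Exact Worst-Case Stability Limits for Arrival and Departure Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable-Timescale Max-Pressure (VT-MP) control lengthens the decision interval of an intersection as its load grows. Its stability theorem uses the true offered load, whereas its online implementations use a rolling count of arrivals, which the signals themselves shape. This paper determines the worst-case stability limit of that closed loop. We consider infinite-storage store-and-forward networks in which a phase change stops the whole intersection for $I$ slots and movements with negative pressure are held. Intervals follow a rounded VT-MP rule between $T_{\min}$ and $T_{\max}$, under conditions that the published rule satisfies.

With arrival counts, the guaranteed load is exactly $1-I/T_{\min}$, the same as if the shortest interval were always used. For any higher load bound, there is a four-intersection network with constant demand that diverges, from a suitable initial backlog, for every length of the counting window. If the same formula is supplied with departure counts, the guaranteed load is exactly $1-I/T_{\max}$, and every window attains it. For the published parameters, the two limits are $1/2$ and $15/16$. The unstable network uses loop roads, parallel links and widely different saturation rates, so the result concerns guarantees rather than typical urban grids.

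## 1 Introduction

Max-Pressure (MP) control selects signal phases from local queue differences. When phase changes are free, it stabilizes every strictly admissible demand (Tassiulas and Ephremides, 1992; Varaiya, 2013). When they consume service time, the frequency of decisions must also be controlled.

One research direction regulates this frequency through queue lengths. Examples include variable-frame and switching-curve policies (Çelik et al., 2016), biased MP (Hsieh et al., 2017), and proportional allocation with queue-dependent overhead (Nilsson and Como, 2019). In these methods a growing backlog directly reduces the time lost to switching, and the stability proofs use this fact.

A second direction regulates it through flows. The cycle formula of Webster (1958) grows inversely with the unused fraction of capacity, and Lämmer et al. (2006) derive switching frequencies from flows measured upstream. Tan (2026) brings this principle to MP. In VT-MP, an intersection with load $\rho_n$ uses the interval $\kappa I/(1-\rho_n)$, where $\kappa>1$. Stability is proved when $\rho_n$ is the true offered load. The microscopic experiment instead estimates it from arrivals over a 300-s window, and the SUMO-MP package provides the same kind of estimator (Tan, Hu and Wang, 2026).

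Tan (2026) lists estimation uncertainty as a limitation. A separate difficulty remains even when detectors are exact and demand is constant. Arrivals at one signal are departures from another, so the estimate is an output of the controller that uses it. One might expect a long window to remove this feedback, since long-run flows in a stable network equal offered flows. That argument assumes the stability it is meant to establish. We therefore ask: *how much load can VT-MP guarantee when it measures its own load, and does it matter on which side of the queue vehicles are counted?*

Under the model of Section 2, this study makes three contributions.

1. We prove that departure counts give stability at every load below $1-I/T_{\max}$, for every network and window. Demand may be random and may vary arbitrarily in time within this load bound. In contrast, the time-varying result of Tan (2026) needs known loads and sufficiently long stationary periods.

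2. We prove that arrival counts guarantee exactly $1-I/T_{\min}$, even if the common window is chosen with full knowledge of the network and demand. The main construction has two intersections and a growing oscillation whose period eventually exceeds any window.

3. We prove that, with constant demand, a long window and an undisturbed start, both estimates stay close to the true load. The failure under long windows therefore cannot be detected from undisturbed operation.

Two earlier ideas underlie these results. Lengthening the cycle when stop-line detectors show well-used green is the principle of SCATS (Sims and Dobinson, 1980). Instability through growing cycles of starvation goes back to Kumar and Seidman (1990) and Rybko and Stolyar (1992), and Bramson, D'Auria and Walton (2019) exhibit instability for MaxWeight without downstream terms. In those examples the service rule is at fault. Here the service rule is stable when given the true load, and the measurement loop causes the instability. We know of no earlier stability limit for this loop.

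Section 2 formulates the problem. Sections 3 and 4 treat departure and arrival counts. Section 5 discusses limitations and Section 6 concludes. Appendix A contains the detailed proof for long windows.

## 2 Variable-Timescale Control and the Load-Measurement Problem

This section states the traffic model, the timing rule and the two estimators.

### 2.1 Network model and phase selection

Consider a finite directed road network, with parallel links and loop links allowed. Each movement $(a,b)$ has a real-valued queue. The routing matrix $\mathsf R$ has entry $r_{bc}$, the turning proportion, in row $(a,b)$ and column $(b,c)$. Its spectral radius is less than one. The queues evolve as

$$
Q(t+1)=Q(t)-D(t)+A(t)+\mathsf R^{\top}D(t),\qquad D(t)=\min\{Q(t),S(t)\}, \tag{1}
$$

where $S(t)$ is the offered service. Exogenous arrivals $A(t)\ge0$ are uniformly bounded, with conditional mean $\lambda(t)$ given the history $\mathcal F_t$. The offered flow is $\nu(t)=(\mathrm{Id}-\mathsf R^\top)^{-1}\lambda(t)$. Demand is *constant* if $A(t)$ is a fixed deterministic vector.

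Intersection $n$ has finitely many phases $p$, with service vectors $\mu_n(p)$, and every movement is served by some phase. The load of a local flow vector $f\ge0$ is

$$
\rho_n(f)=\min\Big\{\sum_p\theta_p:\ \theta\ge0,\ \sum_p\theta_p\mu_n(p)\ge f\Big\}.
$$

Demand has *load at most* $\rho$ if $\rho_n(\nu_n(t))\le\rho$ for all $n$ and $t$.

The pressure vector is $w=(\mathrm{Id}-\mathsf R)Q$. At each of its decision epochs, intersection $n$ selects a phase attaining

$$
h_n=\max_p\ \mu_n(p)\cdot w_n^+ ,
$$

with ties broken arbitrarily. Movements whose pressure is negative at the epoch are held until the next epoch. Allowing movements to be held is standard (Sharifnassab et al., 2019, Assumption 1). It lets the selected service be compared with the downward-closed service region used by Tan (2026). The definitions give

$$
w_n^+\cdot f\le\rho_n(f)\,h_n\qquad\text{for all } f\ge0. \tag{2}
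$$

The network is *strongly stable* if $\limsup_{t\to\infty}t^{-1}\sum_{s<t}\mathbb E\|Q(s)\|_1<\infty$.

### 2.2 Decision frames and the timing rule

A *frame* is the period between successive epochs of an intersection. The first epoch is at time zero, and later epochs need not be aligned across intersections. If the phase changes, the intersection serves nothing during the first $I\ge1$ slots of the frame. All other slots are *productive*.

Write $\phi(T)=1-I/T$. Let $G$ be the number of productive slots in an interval of $u$ slots. Since losses occur at the start of a frame,

$$
\begin{aligned}
G&\ge\phi(T)u-I &&\text{if all frames meeting the interval have length at least }T,\\
G&\ge\phi(T)u &&\text{if, in addition, the interval ends at an epoch},\\
G&\le\phi(T)u+I &&\text{if all frames meeting it have length at most }T\text{ and begin with a change}.
\end{aligned} \tag{3}
$$

An estimate $r$ produces a frame of length $\tau(r)$. The map $\tau$ is nondecreasing and takes integer values in $[T_{\min},T_{\max}]$, where $I<T_{\min}<T_{\max}$. Put $\phi_-=\phi(T_{\min})$ and $\phi_+=\phi(T_{\max})$. We assume the following throughout.

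- **(T1)** For some $\kappa>1$, $\tau(r)\ge\min\{T_{\max},\ \kappa I/(1-r)^+\}$ for all $r\ge0$.
- **(T2)** $\tau(r_0)=T_{\min}$ for some $r_0>0$, and $\tau(r_1)<T_{\max}$ for some $r_1>\phi_-$.

Condition (T1) describes the capped VT-MP formula, rounded upward. Condition (T2) is needed only for instability. It says that very light traffic receives the shortest interval, and that a load just above $\phi_-$ does not yet receive the longest.

Experiment 3 of Tan (2026), expressed in half-second slots, has

$$
I=5,\qquad \kappa=1.6,\qquad \tau(r)=10\Big\lceil\frac{0.8}{1-\min\{r,0.9\}}\Big\rceil. \tag{4}
$$

Both conditions hold, with $r_0=0.2$, $r_1=0.6$, $\phi_-=1/2$ and $\phi_+=15/16$.

Set $\delta=(\kappa-1)I/T_{\max}$. For every integer $T\in[T_{\min},T_{\max}]$,

$$
r\ge\phi(T)-\delta\quad\Longrightarrow\quad\tau(r)\ge\min\{T+1,T_{\max}\}. \tag{5}
$$

Indeed, for $T<T_{\max}$ we have $1-r\le I/T+\delta<\kappa I/T$, so (T1) applies. The case $T=T_{\max}$ follows from the case $T_{\max}-1$.

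### 2.3 The load-measurement problem

For a common window of $W\ge1$ slots, the arrival and departure estimates are

$$
\hat\rho_n^{\rm arr}(t)=\rho_n\Big(\frac1W\sum_{s=t-W}^{t-1}\big(A(s)+\mathsf R^\top D(s)\big)_n\Big),\qquad
\hat\rho_n^{\rm dep}(t)=\rho_n\Big(\frac1W\sum_{s=t-W}^{t-1}D_n(s)\Big).
$$

A frame beginning at $t$ has length $\tau(\hat\rho_n(t))$. The initial state is deterministic and consists of the queues, the preceding phases and the detector records for negative times.

**Definition 1 (Guaranteed load).** The guaranteed load of an estimator is the supremum of the numbers $\rho$ with the following property: for every network and every demand of load at most $\rho$, some window $W$ makes the network strongly stable from every initial state. The two values are denoted by $\rho^*_{\rm arr}$ and $\rho^*_{\rm dep}$.

The window may depend on the network and demand. An upper bound therefore requires a single network that defeats all windows.

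## 3 Stability Theory for Departure Counts

This section first shows that frame lengths matter for stability only when pressure is high. It then shows that departure counts produce long frames whenever this happens.

### 3.1 A frame-length criterion

For every $L$ there is a constant $C_L$ such that

$$
w_n(t)\cdot D_n(s)\ge h_n(t)-C_L \tag{6}
$$

whenever $s$ is productive at $n$ and $|s-t|\le L$. To see this, let $e$ be the epoch of the frame containing $s$. Then $w_n(e)\cdot S_n(s)=h_n(e)$, and pressures change by a bounded amount between $e$ and $t$. A movement that cannot use its service at $s$ has a bounded queue at $t$, so its pressure at $t$ is bounded above.

The next lemma adapts the finite-horizon drift argument of Tan (2026).

**Lemma 1 (Frame-length criterion).** Let $B\ge0$, $\eta>0$ and integers $T_n\in[T_{\min},T_{\max}]$ be given. Suppose that every frame of $n$ beginning with $h_n\ge B$ has length at least $T_n$, and that $\rho_n(\nu_n(t))\le\phi(T_n)-\eta$ for all $n,t$. Then $V=\frac12\|Q\|_2^2$ satisfies

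$$
\mathbb E[V(t+H)-V(t)\mid\mathcal F_t]\le B_H-\delta_H\|Q(t)\|_1 \tag{7}
$$

for some $H,B_H,\delta_H>0$, and the network is strongly stable. The constants depend only on the network, the arrival bound, $I$, $T_{\max}$, $B$ and $\eta$.

*Proof.* Fix an integer $H>I/\eta$. Bounded increments and (1) bound the left side of (7) by

$$
O(1)+\sum_n\sum_{s=t}^{t+H-1}\mathbb E\big[w_n(t)\cdot(\nu_n(s)-D_n(s))\mid\mathcal F_t\big].
$$

By (2), the demand terms at $n$ total at most $(\phi(T_n)-\eta)Hh_n(t)$.

If $h_n(t)$ exceeds $B$ by a sufficiently large constant, all frames meeting the horizon have length at least $T_n$. By (3) and (6), the departure terms then total at least $(\phi(T_n)H-I)h_n(t)-O(1)$. For smaller $h_n(t)$, the same bound follows from (6) after enlarging the constant.

The drift is thus at most $O(1)-(\eta H-I)\sum_nh_n(t)$. Every movement is served by some phase, and $Q\le(\mathrm{Id}-\mathsf R)^{-1}w^+$. Hence $\sum_nh_n$ is at least a positive multiple of $\|Q\|_1$, which gives (7). Telescoping over multiples of $H$ and using bounded increments gives strong stability. ∎

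### 3.2 Self-correction of the departure estimate

At an overloaded intersection, departures reveal only the current capacity. By (5), however, an estimate equal to the current capacity already calls for a longer frame.

**Lemma 2 (Growth of the interval).** Let $J=T_{\max}(W+T_{\max})$ and $s\ge W$. Suppose that at every epoch of an intersection in $[s,t]$, its estimate is at least $G/W-\delta$, where $G$ counts its productive slots in the window. Then all its frames beginning in $[s+J,t]$ have length $T_{\max}$.

*Proof.* We show by induction on $j$ that frames beginning in $[s+j(W+T_{\max}),t]$ have length at least $T^{(j)}=\min\{T_{\min}+j,T_{\max}\}$. The case $j=0$ is immediate. At an epoch in the next such range, the window meets only frames covered by the induction hypothesis. The second line of (3) gives $G/W\ge\phi(T^{(j)})$, and (5) completes the step. ∎

**Theorem 1 (Stability with departure counts).** Suppose that demand has load at most $\rho<\phi_+$. For every network, window and initial state, VT-MP with the departure estimate is strongly stable. The same holds for any causal estimate that is always at least $\hat\rho_n^{\rm dep}$.

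*Proof.* Put $L=J+W$. Choose $B>C_L/\delta$ larger than every value that any $h_n$ can reach before time $L$. Let $t$ be an epoch of $n$ with $h_n(t)\ge B$, so that $t\ge L$. For any epoch $t'\in[t-J,t]$, inequalities (2) and (6) give

$$
h_n(t)\,\hat\rho_n^{\rm dep}(t')\ \ge\ \frac1W\sum_{s=t'-W}^{t'-1}w_n^+(t)\cdot D_n(s)\ \ge\ \frac GW\big(h_n(t)-C_L\big).
$$

Hence $\hat\rho_n^{\rm dep}(t')\ge G/W-\delta$. By Lemma 2, the frame beginning at $t$ has length $T_{\max}$. Apply Lemma 1 with $T_n=T_{\max}$. ∎

The estimate need not be accurate for this argument. It only has to be high when the intersection is congested.

### 3.3 Undisturbed operation

Always using $T_{\max}$ would give the same guarantee, but would discard the responsiveness that motivates VT-MP. The next result shows that departure counts retain the intended load dependence in undisturbed traffic.

**Proposition 1 (Agreement of the estimators).** Let demand be constant, with local loads $\rho_n<\phi_+$. Start with empty queues and detector records equal to $\nu$. There is a constant $C$, independent of $W$, such that for all sufficiently large $W$ and either estimator,

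$$
\|Q(t)\|_1\le C,\qquad|\hat\rho_n(t)-\rho_n|\le C/W\qquad\text{for all }n,t.
$$

*Proof.* By (T1), $\phi(\tau(r))\ge\min\{\phi_+,1-(1-r)/\kappa\}$. We can therefore choose $\eta>0$ so that $T_n=\tau((\rho_n-\eta)^+)$ satisfies $\phi(T_n)\ge\rho_n+\eta$.

Consider the first epoch, if any, at which an estimate falls below $\rho_n-\eta$. Since demand is deterministic, (7) holds pathwise with $B=0$ on all horizons ending by that epoch. It bounds $Q$ up to and including that epoch, independently of $W$.

Cumulative departures equal $\nu t-(\mathrm{Id}-\mathsf R^\top)^{-1}Q(t)$, and cumulative arrivals exceed them by $Q(t)$. Both window averages are thus within $O(1/W)$ of $\nu$. As $\rho_n(\cdot)$ is Lipschitz, no such epoch exists for large $W$, and both bounds follow. ∎

## 4 Instability under Arrival Counts

An intersection with a large backlog may receive no arrivals, because backpressure from that backlog holds the upstream movements. The arrival estimate then selects the shortest interval when the longest is needed. This section shows that the condition can occupy almost all of the time.

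### 4.1 Forced switching and bounded windows

A repeated phase incurs no loss, so a counterexample must make MP actually switch. We use the following device.

To add a *toggle* to an intersection, add two entry movements that leave the network directly and have equal positive constant demand. Replace each phase by two copies, each serving one of the new movements as well. Give the two movements a common saturation rate so large that their joint load is at most $r_0$ and one productive slot clears $3T_{\max}$ slots of their demand.

At an epoch, the toggle movement just served holds one slot of demand, and the other holds more. We initialize them with one and two slots of demand, respectively. Since pressure is additive, the phase changes at every epoch, while the choice among the original phases is unaffected.

The new service region is a product. The load is therefore the maximum of the original load and the toggle load. By (T1) and (T2), $r_0<\phi_-$. A toggle thus changes neither the selected intervals nor any load bound above $\phi_-$, and we omit it from the formulas.

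**Proposition 2 (Bounded windows).** For every $\rho>\phi_-$ and $W_0$, there is a two-intersection network with constant demand of load at most $\rho$, and an initial backlog, from which arrival counts give linear queue growth for every $W\le W_0$.

*Proof.* Choose $\lambda\in(\phi_-,\min\{\rho,1\})$ and $M>(W_0+T_{\max})/(\lambda-\phi_-)$. The first intersection has one phase and one movement, with queue $x$, demand $\lambda$ and saturation rate $M$. It feeds a queue $y$ of saturation rate 1 at the second intersection, which has one phase before a toggle is added. Start with $x=0$, $y=2MT_{\max}$ and no recorded arrivals to $y$.

The first movement is served only in frames beginning with $x\ge y$. While $x+y\ge2MT_{\max}$, each slot in which it discharges therefore moves exactly $M$ vehicles. There are at most $t/M$ such slots before time $t$.

A downstream frame longer than $T_{\min}$ must begin within $W$ slots after one of them. Such frames occupy at most $(W_0+T_{\max})t/M$ of the first $t$ slots. Consequently,

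$$
x(t)+y(t)\ge2MT_{\max}+\Big(\lambda-\phi_--\frac{W_0+T_{\max}}M\Big)t .
$$

This preserves the condition $x+y\ge2MT_{\max}$, so the bound holds for all $t$ by induction. ∎

### 4.2 Long windows

The platoons in Proposition 2 have bounded size, so that argument fails for long windows. To defeat those windows, the platoons must grow with the backlog.

**Proposition 3 (Long windows).** For every $\rho>\phi_-$, there are a two-intersection network with constant demand of load at most $\rho$, and constants $W_0,\beta>0$, with the following property. For every $W\ge W_0$, there is an initial state from which arrival counts give $\|Q(t)\|_1\ge\beta t/2$ for all $t$.

The complete proof is in Appendix A. In the construction, traffic enters intersection 1 through a fast *gate* and returns to it along loop roads. It then passes the conflicting *main* movement and leaves through an *exit* at intersection 2. A very small *probe* stream shares the gate phase and also returns to intersection 1. The network repeats four stages.

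1. **Trigger.** The gate starts to open. The probe releases its stored traffic, which raises the arrival estimate and brings intersection 1 to $T_{\max}$.
2. **Surge.** The main movement can now outrun the exit. Backpressure gives the spare time to the gate, which releases a platoon proportional to the backlog. This platoon keeps the estimate high.
3. **Collapse.** The gate pressure reaches zero, arrivals subside and the interval shortens. The exit queue starts to fall, so the main movement regains priority and the gate closes.
4. **Starvation.** Intersection 1 records almost no load and serves its backlog at rate $\phi_-$, while demand accumulates behind the gate. This stage lasts much longer than the other three.

The demand waiting at the gate is counted correctly. It contributes little to the estimate because the gate has a high saturation rate.

### 4.3 Exact stability limits

**Theorem 2 (Guaranteed loads).** In the model of Section 2, including (T1) and (T2),

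$$
\boxed{\ \rho^*_{\rm arr}=1-\frac I{T_{\min}},\qquad\rho^*_{\rm dep}=1-\frac I{T_{\max}}.\ }
$$

Moreover, for every $\rho>\phi_-$, there is one four-intersection network with constant demand of load at most $\rho$ such that, for every window, arrival counts give linear queue growth from some initial state.

*Proof.* Take the network and $W_0$ from Proposition 3, and form its disjoint union with the network of Proposition 2 for this $W_0$. For each window, at least one component diverges from a suitable state. Hence $\rho^*_{\rm arr}\le\phi_-$. Lemma 1 with $T_n=T_{\min}$ and $B=0$ gives the reverse inequality.

Theorem 1 gives $\rho^*_{\rm dep}\ge\phi_+$. Finally, consider one movement of saturation rate 1 at an intersection with a toggle. By (3), it cannot carry demand above $\phi_+$ under any sequence of permitted intervals. ∎

For the rule (4), the limits are $0.5$ and $0.9375$. The last step of the proof also shows that departure counts give the best guarantee available to any load estimator under this phase rule and interval range, including one that knows the true load.

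## 5 Discussion and Limitations

The results suggest a small change in implementation: supply the timing rule with $\max\{\hat\rho_n^{\rm arr},\hat\rho_n^{\rm dep}\}$. This keeps the early information provided by upstream detectors and has the guarantee of Theorem 1. It requires no new tuning parameter or communication.

The instability theorem is a worst-case statement. It uses deterministic demand, loop roads, many parallel links and extreme saturation ratios. It does not show that the grid studied by Tan (2026) is unstable, and it does not conflict with stability under the true load. For long windows, Proposition 1 shows that some initial disturbance is necessary at loads below $\phi_+$.

The constructions also charge each phase change to the whole intersection, as an all-red clearance does. SUMO-MP can exempt movements that remain green, and we have not determined the arrival-count limit under that convention. Finally, all results assume infinite storage and concern stability. We make no claim about delay or spillback and report no simulations.

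## 6 Conclusions

This paper examined VT-MP with its load estimator included in the dynamics. In the store-and-forward model with intersection-wide switching loss, arrival counts guarantee only the capacity of the shortest decision interval, however the common window is chosen. Departure counts guarantee the capacity of the longest interval for every window. The difference arises because high pressure can suppress arrivals, whereas it keeps departures near the current capacity, which the factor $\kappa>1$ then raises. The arrival-count limit for networks with bounded degree and comparable saturation rates remains open.

## Appendix A. Detailed proof of Proposition 3

### A.1 Parameters and network

We may assume $\rho\le1$. Put $T'=\tau(r_1)<T_{\max}$. Choose $\lambda\in(\phi_-,\min\{\rho,r_1\})$ and set $\beta=(\lambda-\phi_-)/2$.

Choose $\alpha\in(\lambda/\rho,1)$ sufficiently close to 1, put $c=\alpha\phi_+$, and choose $\gamma\in(0,1)$ so that

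$$
\phi_+-c\ge2\gamma,\qquad\alpha\phi(T+1)-\phi(T)\ge2\gamma\quad(T_{\min}\le T<T_{\max}). \tag{8}
$$

Then choose the following, in order.

- A number $0<\omega<\min\{1/4,\delta/3\}$ with $(1+\omega)\lambda<r_1$.
- A number $M\ge\max\{2/\phi_-,\,2/(\gamma\omega),\,12/(\beta\gamma),\,1/r_0\}$ and an integer $k\ge\max\{3,1/\lambda\}$ with $\lambda/M+(1+\omega)(\lambda+1/k)<r_1$.
- A number $K\ge\max\{24M/\lambda,\,(8M+1)/\gamma\}$.
- An integer $d$ with $\zeta:=5kM^2/d\le\min\{\gamma/8,\,\alpha\phi_-,\,\alpha\delta/2\}$.
- A number $\varepsilon>0$ with $2dk\varepsilon^2K^2\le1$.

There are $d$ loop links from intersection 1 to itself and $k$ links from intersection 1 to intersection 2. The principal movements form three groups.

| Group | Intersection | Movements | Total saturation rate | Total queue |
|---|---|---|---|---|
| Gate | 1 | from one entry link to each loop link | $M$ | $x$ |
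| Main | 1 | from each loop link to each of the $k$ links | $1$ | $y$ |
| Exit | 2 | from each of the $k$ links out of the network | $\alpha$ | $z$ |

The gate receives total demand $\lambda$. Demands, saturation rates, turning proportions and initial queues are uniform within each group, so the queues remain uniform.

The probe is a separate entry movement at intersection 1, with demand $\varepsilon\lambda/2$ and saturation rate $\varepsilon K$. It feeds a separate loop link. A fraction $\sqrt{\lambda/2}$ of this flow joins a *return* movement at intersection 1, and the rest leaves the network. The return movement has saturation rate $\varepsilon\sqrt{\lambda/2}$ and also leads out of the network. Write the probe and return queues as $\varepsilon q$ and $\varepsilon\sqrt{\lambda/2}\,q'$.

Intersection 1 has the phases {gate, probe, return} and {main, return}. Intersection 2 has the phase {exit}. Add a toggle to each. The loads are $\lambda(1+1/M)$ and $\lambda/\alpha$. Both are below $\rho$, since $1/M\le\gamma\le1-\alpha$.

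### A.2 Reduced dynamics

Define

$$
v=x-\frac yk,\qquad\sigma=q-\frac\lambda2q',\qquad
\ell=\frac{y-kMv^+}d-k\varepsilon^2K\sigma^+ .
$$

Each gate movement has pressure $v/d$, and the probe has pressure $\varepsilon\sigma$. After multiplication by $k$, and omitting common terms, the main phase has score $(y/d-z)^+$ and the gate phase has score $y/d-\ell\ge0$. Thus, at an epoch of intersection 1:

- the main group is served if $z<\ell$, and only if $z\le\ell$;
- in the gate phase, the gate is served exactly when $v\ge0$, and the probe exactly when $\sigma\ge0$;
- if $v>0$, either the gate or the main group is served.

For an interval of $u$ slots, let $F_g,F_m,F_e$ be the gate, main and exit departures. Let $F_p,F_r$ be the probe and return departures in the units of $q$ and $q'$. Then $F_m,F_r\le u$, and

$$
\Delta v=\lambda u-\Big(1+\frac1k\Big)F_g+\frac{F_m}k,\qquad
\Delta\sigma=\frac\lambda2(u+F_r)-\Big(1+\frac\lambda2\Big)F_p,\qquad
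\Delta z=F_m-F_e. \tag{9}
$$

It follows that $|\Delta\ell|\le\zeta u$. On an interval where $v\ge0$,

$$
d\,\Delta\ell=(kM+M+1)F_g-(M+1)F_m-kM\lambda u+\xi u
$$

for some $|\xi|\le1$. In particular,

$$
kM(F_g-2u)\ \le\ d\,\Delta\ell\ \le\ kM(3F_g-\lambda u/2). \tag{10}
$$

Initialize the exogenous detector records at their constant rates. With departures taken over the window, the arrival estimates are

$$
\hat\rho_1=\max\Big\{\frac\lambda M+\frac{F_g}W,\ \frac{F_p}W\Big\},\qquad\hat\rho_2=\frac{F_m}{\alpha W}. \tag{11}
$$

Set $C_1=2IT_{\max}$ and $C_0=C_1+4$. Call a state *primed* if

$$
0\le\ell\le C_0,\qquad z\le C_0,\qquad v>0,\qquad v/5\le\sigma\le2v.
$$

Suppose that the state at $t_0$ is primed, with $v=v_0$. We follow the network to its next primed state. Constants in $O(\cdot)$ depend only on the network and timing rule. We first take $W$ sufficiently large, and then $v_0$ sufficiently large relative to $W$. Rounding interval endpoints affects only these constants.

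We repeatedly use a *barrier principle*. Suppose that $f$ has bounded increments and rises by at most $O(1)$ over every interval on which $f>L$. Then $f\le\max\{f(\text{start}),L\}+O(1)$. This follows by considering the last time at which $f\le L$.

Throughout the cycle,

$$
v\ge-O(1),\qquad\sigma\ge-O(1),\qquad z\le\ell^++O(1),\qquad F_e\le cu+O(1). \tag{12}
$$

The first two bounds hold because each variable can decrease only in a frame that begins with it nonnegative. For the third, on an interval where $z>\ell^++1$ we have $F_m=O(1)$ and $F_e\ge\alpha\phi_-u-O(1)\ge\zeta u-O(1)$, so the barrier principle applies. The fourth follows from (3).

Since $\ell(t_0)\ge0$, we have $y(t_0)\ge kMv_0$. Until time $t_0+v_0$, therefore, $y\ge(kM-1)v_0$, and $x=v+y/k$ is also large. During this period the gate and main groups discharge at full rate whenever served. We will see that the first three stages end within it.

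### A.3 Trigger

On $[t_0,t_0+W]$, both $v$ and $\sigma$ remain large. More generally, while $v>0$, every frame beginning with $\ell<0$ serves the gate. On an interval where $\ell<0$, we then have $F_g\ge M\phi_-u-O(1)\ge2u-O(1)$. By (10) and the barrier principle,

$$
\ell\ge-O(1)\qquad\text{until $v$ first becomes nonpositive.} \tag{13}
$$

As $\ell(t_0)\le C_0$, the upper bound in (10) gives $F_g\ge\lambda W/12-O(1)$ on $[t_0,t_0+W/2)$. The probe is served together with the gate, so on this interval

$$
F_p\ge\frac KM\cdot\frac{\lambda W}{12}-O(1)\ge W.
$$

By (11) and (T1), all frames of intersection 1 beginning in $[t_0+W/2,t_0+W]$ have length $T_{\max}$.

### A.4 Surge

Let $t_1$ be the first time after $t_0$ at which $v\le0$. We prove by induction over epochs that intersection 1 continues to use $T_{\max}$ until $t_1$.

While it does so, (3), (8) and (12) give

$$
\Delta(z-\ell)\ge\gamma u-O(1)\qquad\text{on every interval where }z<\ell. \tag{14}
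$$

At time $t_0+W/2$, we have $\ell-z\le C_0+\zeta W$. Since $\zeta\le\gamma/8$, the queue $z$ reaches $\ell$ before $t_0+3W/4$. From then on, (12)–(14) and the barrier principle give $|z-\ell|=O(1)$. Hence, on every later subinterval covered by the induction,

$$
|F_m-F_e|\le\zeta u+O(1). \tag{15}
$$

The main group thus uses at most $(c+\zeta)u+O(1)$ productive slots. At least $\gamma u-O(1)$ go to the gate.

At the next epoch in $(t_0+W,t_1]$, the last $\omega W$ slots therefore contain gate departures of at least $M\gamma\omega W-O(1)\ge W$. By (11), the next frame again has length $T_{\max}$. This completes the induction.

After $t_0+W$, equation (9) gives $\Delta v\le-\gamma Mu/2+O(1)$. Also, $v$ never falls by more than $2M$ per slot. Therefore

$$
\frac{v_0}{2M}\le t_1-t_0\le\frac{2v_0}{\gamma M}+O(W). \tag{16}
$$

Since $\gamma M\ge8$, all times $t_1+O(W)$ precede $t_0+v_0$, as required.

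On any subinterval of $[t_0+W,t_1]$ where $\sigma\ge K$, the probe discharges at full rate with the gate. There,

$$
\Delta\sigma\le u-K\gamma u+O(1)\le-8Mu+O(1).
$$

Since $\sigma(t_0+W)\le2v_0+W$, the lower bound in (16) shows that $\sigma$ falls below $K$ before $t_1$. The barrier principle then gives $\sigma(t_1)=O(1)$.

It follows that $\ell(t_1)$ and $z(t_1)$ equal $y(t_1)/d+O(1)$. Both remain much larger than $W$ at all times $t_1\pm O(W)$.

### A.5 Collapse

At epochs in $[t_1,t_1+(1-\omega)W]$, the window still contains $[t_1-\omega W,t_1)$. Intersection 1 therefore retains $T_{\max}$, and (14) and (15) remain valid through this period.

Consider epochs of intersection 2 in $[t_1-J-T_{\max},\,t_1+(1-\omega)W]$, noting that $J=O(W)$. The exit discharges at full rate throughout their windows. By (11) and (15),

$$
\hat\rho_2\ge G/W-\zeta/\alpha-O(1/W)\ge G/W-\delta.
$$

By Lemma 2, intersection 2 also uses $T_{\max}$ on $[t_1,t_1+(1-\omega)W]$. On its subintervals, (8) and (15) give

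$$
F_m\ge(c-\zeta)u-O(1)\ge\phi(T')u-O(1). \tag{17}
$$

Both $v(t_1)$ and $\sigma(t_1)$ are $O(1)$. By (9) and (12), the departures on $[t_1,t_1+u)$ satisfy

$$
F_g\le(\lambda+1/k)u+O(1),\qquad F_p\le\lambda u+O(1). \tag{18}
$$

Put $t_*=t_1+\lfloor(1+\omega)W\rfloor$. At epochs in $[t_1+W,t_*]$, equations (11), (17) and (18) yield

$$
\begin{aligned}
\hat\rho_1&\le\lambda/M+(1+\omega)(\lambda+1/k)+O(1/W)\le r_1,\\
\hat\rho_2&\ge(1-2\omega)\phi(T')-O(1/W)\ge\phi(T')-\delta.
\end{aligned}
$$

Thus intersection 1 selects lengths at most $T'$, while intersection 2 selects lengths at least $T'+1$ by (5). By (3) and (8), $\Delta(z-\ell)\le-\gamma u+O(1)$ on subintervals of $[t_1+W,t_*]$.

At the start of this period, $z\le\ell+O(1)$ by (12). There is consequently an epoch $t_2\ge t_1+W$ of intersection 1, with $t_2=t_1+W+O(1)$, such that

$$
z<\ell\ \text{ on }[t_2,t_*],\qquad z(t_*)\le\ell(t_*)-\gamma\omega W/2. \tag{19}
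$$

### A.6 Starvation

Consider the period after $t_2$ during which $z<\ell$. The main group is selected in every frame, and $F_g=F_p=0$. It discharges at full rate because, after $u$ slots, $\ell>0$ and (9) give

$$
y\ge\max\{y(t_2)-u,\ kM(\lambda u-O(1))\}\ge1.
$$

By (11), $\hat\rho_1$ is nonincreasing. The frame lengths of intersection 1 are therefore nonincreasing and at most $T'$. Since $\lambda/M\le r_0$, frames beginning at or after $t_2+W$ have length $T_{\min}$.

Take an epoch of intersection 2 in this period, and let $T$ be the current frame length of intersection 1. The window starts no earlier than $t_1$. Apply (17) to its part before $t_1+(1-\omega)W$, and (3) to its part after $t_2$. At most $\omega W+O(1)$ slots are omitted, so

$$
\hat\rho_2\ge\phi(T)-\omega-O(1/W)\ge\phi(T)-\delta.
$$

By (5), at every slot after $t_*$ in this period, the current frame of intersection 2 is strictly longer than that of intersection 1.

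Now take a subinterval after $t_*$ on which $z\ge1$. Split it into at most $T_{\max}$ pieces on which the frame length of intersection 1 is constant. Applying (3) and (8) to each piece gives $\Delta z\le-2\gamma u+C_1$. Since $z$ rises by at most 1 per slot,

$$
z(t)\le\max\{z(t_*)-2\gamma(t-t_*),\,2\}+C_1. \tag{20}
$$

Meanwhile $\ell(t)\ge\ell(t_*)-\zeta(t-t_*)$. For $\gamma\omega W/2>C_1$, equations (19) and (20) show by induction that $z<\ell$ persists as long as $\ell>C_1+2$.

Let $t_0'$ be the first time after $t_*$ at which $\ell\le C_0$, and put $u'=t_0'-t_2$. The variable $v$ is nonnegative from time $t_2+O(1)$ onward. By (10), $d\ell$ then falls by between $kM\lambda/2$ and $2kM$ per slot. Also, $d\ell(t_2)\ge(kM-1)v_0-O(W)$. Hence $t_0'$ is finite and

$$
u'\ge v_0/4. \tag{21}
$$

Since $\zeta\le1$, we have $\ell>C_1+2$ up to and including $t_0'$. Thus $z(t_0')<\ell(t_0')\le C_0$. By (9) and (12),

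$$
\lambda u'-O(1)\le v(t_0')\le2\lambda u'+O(W),\qquad
\tfrac12\lambda u'-O(1)\le\sigma(t_0')\le\lambda u'+O(W).
$$

For large $v_0$ these imply $v/5\le\sigma\le2v$ at $t_0'$. The state at $t_0'$ is therefore primed, with the same constant $C_0$.

### A.7 Growth over successive cycles

Let $N=x+y$, so that $\Delta N=\lambda u-F_m$. Intersection 1 uses $T_{\min}$ from time $t_1+O(W)$ until $t_0'$. By (3) and (16), every $t\in[t_0,t_0']$ satisfies

$$
N(t)\ge N(t_0)+2\beta(t-t_0)-\frac{3v_0}{\gamma M}\ge N(t_0)+2\beta(t-t_0)-\frac{\beta v_0}4 .
$$

Together with (21) and $N(t_0)\ge v_0$, this gives

$$
N(t_0')\ge N(t_0)+\beta(t_0'-t_0),\qquad N(t)\ge\tfrac12N(t_0)+\beta(t-t_0). \tag{22}
$$

In a primed state, $y\le dC_0+(kM+1)v$, so $N=v+(1+1/k)y\le2dC_0+(2kM+3)v$. Because $N$ increases from one primed state to the next, a sufficiently large initial $N$ keeps $v$ above the required size in every cycle.

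Finally, arbitrarily large primed states exist. Take $q=v_0$ and $q'=z=0$, and set $y=(kM+dk\varepsilon^2K)v_0$ and $x=v_0+y/k$. Then $v=\sigma=v_0$ and $\ell=0$. Starting there and iterating (22) gives $\|Q(t)\|_1\ge N(t)\ge\beta t/2$ for all $t$. ∎
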